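# A NECESSARY AND SUFFICIENT CONDITION FOR THE OPTIMALITY OF MULTILEVEL SCHWARZ METHODS WITH PARTIAL REFINEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multilevel additive Schwarz methods for linear finite element approximations of the Dirichlet problem for $-\operatorname{div}(A\nabla u)$. Here $A$ is any locally integrable, symmetric, almost everywhere positive definite matrix field on $R^n$, $n\ge2$. We show that these methods, with generous overlap, are uniformly well conditioned on all nested, shape regular, quasi-uniform hierarchies if and only if two conditions hold. The measure $\operatorname{tr}A\,dx$ must be doubling, and piecewise affine functions on every grid of cubes must have the weak approximation property with respect to it. The domain need only satisfy an exterior cube condition, the refinement regions may be arbitrary nested unions of elements, and the ratios of consecutive mesh sizes may be unbounded. Under the same conditions the multiplicative method converges uniformly.

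**1. Introduction.** This paper determines the coefficients for which multilevel Schwarz methods are optimal. We consider the problem

$$-\operatorname{div}(A\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{1}$$

in a bounded polyhedral domain $\Omega\subset R^n$, $n\ge2$. We suppose only that $A$ is a locally integrable field of symmetric matrices on $R^n$, positive definite almost everywhere. Put

$$w=\operatorname{tr}A,\quad d\mu=w\,dx,\quad \|u\|_G^2=\int_G|u|^2d\mu,\quad a_G(u,v)=\int_GA\nabla u\cdot\nabla v\,dx.$$

We write $a_G(u)$ for $a_G(u,u)$ and omit $G$ when $G=R^n$. Note that $a_G(u)\le\|\nabla u\|_G^2$. Problem (1) is discretized by continuous linear elements on a composite mesh, obtained by repeated refinement in nested subregions.

For uniformly elliptic coefficients the theory is well developed. The methods were introduced by Dryja and Widlund [14] and shown to be optimal by Zhang [26]; see also Oswald [22]. Local refinement was treated by Bornemann and Yserentant [2] and by Dahmen and Kunoth [9]. Cheng [7], whose main theorem is our starting point, required the regions between consecutive refinement boundaries to be uniformly Lipschitz. Later work covers bisection meshes [6] and gives bounds independent of the polynomial degree [18], [19].

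Less is known when the coefficient degenerates, and the closest results give sufficient conditions. Griebel, Scherer and Schweitzer [16] proved a uniform multilevel norm equivalence in the plane for scalar weights in the Muckenhoupt class $A_1$. Chen, Nochetto, Otárola and Salgado [5] treated $A_2$ weights on quasi-uniform meshes, with a convergence rate that depends on the number of levels. Large jumps are treated in [13] and [23] on meshes adapted to the coefficient.

We give a necessary and sufficient condition, with no prior assumption of ellipticity, isotropy or Muckenhoupt type. It consists of the doubling property of $\mu$ and an approximation inequality that involves one scale at a time. In the abstract theory such inequalities lead to bounds that grow with the number of levels; cf. [3]. We show that no growth occurs here. We also remove Cheng's conditions on the shape of the refinement regions and his upper bound on the mesh ratios.

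The necessity statement concerns optimality on a family of hierarchies, namely the uniform triangulations of all cubes. On a single hierarchy that resolves the jumps of $A$, robustness is possible without a bound on the doubling constant [13]. We do not consider higher order elements or other boundary conditions.

In Section 2, we describe the algorithms and recall the earlier result.

In Section 3, we state the condition on $A$ and show that it makes the energy equivalent to a multilevel sum of local approximation errors.

In Section 4, we prove the main theorem and treat the multiplicative variant.

**2. Multilevel additive Schwarz methods with partial refinement.** Let $\Upsilon^1,\dots,\Upsilon^k$ be conforming simplicial triangulations of $\Omega$, each refining the preceding one. Let $\phi_z^l$ be the nodal basis function of $\Upsilon^l$ at an interior vertex $z$, extended by zero outside $\Omega$. The refinement regions are

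$$\Omega=\Omega_1\supset\Omega_2\supset\dots\supset\Omega_k\supset\Omega_{k+1}=\emptyset,$$

where $\Omega_l$, $l\ge2$, is the interior of an arbitrary union of elements of $\Upsilon^{l-1}$. Let $\mathcal N_l$ be the set of vertices of $\Upsilon^l$ in $\Omega_l$, and put

$$V^l=\operatorname{span}\{\phi_z^l:z\in\mathcal N_l\},\qquad V^h=V^1+\dots+V^k.$$

Thus $V^l$ consists of the level $l$ finite element functions that vanish outside $\Omega_l$.

Level one has the single subdomain $\Omega_1^1=\Omega$. On each level $l\ge2$ we choose subdomains $\Omega_i^l\subset\Omega_l$, each the interior of a union of elements of $\Upsilon^l$. Let $V_i^l=\operatorname{span}\{\phi_z^l:z\in\Omega_i^l\}$. All cubes in this paper have edges parallel to the axes.

**Assumption 1.** *There are mesh sizes $h_l$ and positive constants $q<1$, $c_0$, $C_0$, $N_c$ with the following properties.*

(1) *$h_{l+1}\le qh_l$. Each element of $\Upsilon^l$ has diameter at most $h_l$ and contains a cube of side $c_0h_l$. For $z\in\partial\Omega$, the set $B(z,h_l)\setminus\Omega$ also contains a cube of side $c_0h_l$.*

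(2) *For $l\ge2$, $\operatorname{diam}\Omega_i^l\le C_0h_{l-1}$, and no point lies in more than $N_c$ subdomains of level $l$.*

(3) *For $l\ge2$ and $z\in\mathcal N_l$ there are numbers $\theta_i^l(z)\ge0$ with $\sum_i\theta_i^l(z)=1$ and $\theta_i^l(z)=0$ if $z\notin\Omega_i^l$. They satisfy $|\theta_i^l(z)-\theta_i^l(z')|\le C_0h_l/h_{l-1}$ whenever $z,z'\in\mathcal N_l$ belong to one element.*

The exterior condition in (1) holds for Lipschitz domains. Parts (2) and (3) can be met for any regions and mesh ratios: intersect $\Omega_l$ with the vertex patches of $\Upsilon^{l-1}$, and take for $\theta_i^l$ the corresponding hat functions.

Let $P_i^l$ be the $a$-orthogonal projection onto $V_i^l$, and define on $V^h$

$$P=\sum_{l=1}^k\sum_iP_i^l.\tag{2}$$

**Algorithm 1** (MAS with partial refinement). *Rewrite the finite element problem as $Pu_h=g_h$, and solve this equation by conjugate gradients in the inner product $a(\cdot,\cdot)$.*

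If the mesh ratios are bounded, we may take $V_i^l=\operatorname{span}\{\phi_{z_i}^l\}$ for $l\ge2$, with $\theta_i^l$ the indicator function of the vertex $z_i$. This is multilevel diagonal scaling (MDS). We quote the earlier result for comparison only.

**Theorem 1** (Cheng [7]). *Let $\Omega$ be Lipschitz, let $A$ be uniformly elliptic and moderately varying, and let $h_l$ be comparable to $q^l$. Suppose that for each $l$ either $\Omega_{l+1}=\Omega_l$, or $\tilde\Omega_l\setminus\Omega_{l+1}$ is uniformly Lipschitz for a suitable extension $\tilde\Omega_l$ of $\Omega_l$ across $\partial\Omega$. Then, for subdomains with generous overlap and a bounded covering constant, $\kappa(P)$ is bounded independently of $k$ and the mesh sizes.*

The following identity is standard; see [22], [25].

**Lemma 1.** *For $u\in V^h$,*

$$a(P^{-1}u,u)=\min\Big\{\sum_{l,i}a(u_i^l):\ u=\sum_{l,i}u_i^l,\ u_i^l\in V_i^l\Big\}.\tag{3}$$

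For the converse theorem we need a *model hierarchy*. Let $\Omega=(-1,1)^n$ and $\delta_l=2^{1-l}$. Cut the positive orthant by the hyperplanes $x_\nu\in\delta_lZ$ and $x_\nu-x_{\nu'}\in\delta_lZ$, and reflect the resulting Freudenthal triangulation to the other orthants. Take $\Omega_l=\Omega$ for $l\le k$. Translation and dilation give a model hierarchy on any cube. MDS on these hierarchies satisfies Assumption 1 with constants depending only on $n$.

**3. The condition on the coefficient and some properties of local affine approximations.** We write $\ell(Q)$ for the side of a cube $Q$ and $tQ$ for its concentric dilate. Let $\pi_Q$ be the $L^2(Q,\mu)$ projection onto affine functions, and let $\mathrm{Lip}_c$ be the space of compactly supported Lipschitz functions. A *grid of side $r$* is the family of translates of a cube of side $r$ by $rZ^n$.

**Assumption 2.** *There are constants $C_1,C_2$ such that*

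(1) *$\mu(2Q)\le C_1\mu(Q)$ for every cube $Q$;*

(2) *for every $r>0$, every grid $\mathcal G$ of side $r$ and every $u\in\mathrm{Lip}_c$,*

$$\sum_{Q\in\mathcal G}\|u-\pi_Qu\|_Q^2\le C_2r^2a(u).\tag{4}$$

This assumption is in force throughout the section. It is invariant under translations, dilations and multiplication of $A$ by a constant. Constants hidden in $\lesssim$ and $\simeq$ depend only on $n,C_1,C_2$. Complex valued functions are treated through their real and imaginary parts.

We use the usual consequences of doubling. Nearby cubes of comparable size have comparable measure. The layer of width $t\ell(Q)$ inside $\partial Q$ has relative measure tending to zero with $t$, uniformly in $Q$. The maximal operator $M$ over cubes, formed with $\mu$, is of weak type $(1,1)$ and bounded on $L^2(\mu)$.

If $|\nabla f|\lesssim\ell(Q)^{-1}\sup_Q|f|$ on $Q$, then $|f|\ge\frac12\sup_Q|f|$ on a subcube of comparable size. Hence

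$$\sup_Q|f|\lesssim\mu(Q)^{-1}\int_Q|f|\,d\mu\le\mu(Q)^{-1/2}\|f\|_Q.\tag{5}$$

This applies to affine functions. Since $\|\pi_Qu\|_Q^2=\int_Qu\,\pi_Qu\,d\mu$, it also gives $\sup_Q|\pi_Qu|\lesssim\mu(Q)^{-1}\int_Q|u|\,d\mu$.

**Definition 1.** *Let $\mathcal D_j$, $j\in Z$, be the dyadic cubes of side $2^{-j}$, and let $\mathcal D=\bigcup_j\mathcal D_j$. For $Q\in\mathcal D$ put $p_Q=\pi_{5Q}u$ and*

$$b_Q(u)=\frac{\|u-p_Q\|_{5Q}}{\ell(Q)},\qquad o_Q(u)=\min_{c\in R}\frac{\|u-c\|_{5Q}}{\ell(Q)},\qquad e_j(u)^2=\sum_{Q\in\mathcal D_j}b_Q(u)^2.$$

*With the supremum taken over all open cubes containing $x$, put*

$$u^\sharp(x)=\sup_{Q\ni x}\min_c\frac1{\ell(Q)\mu(Q)}\int_Q|u-c|\,d\mu,$$

$$\Delta_ru(x)^2=\frac1{r^2\mu(B(x,r))}\int_{B(x,r)}|u(y)-u(x)|^2d\mu(y).$$

If $G\subset5Q$ is a cube with $\ell(G)\gtrsim\ell(Q)$, then $\pi_Gu-p_Q=\pi_G(u-p_Q)$. By (5),

$$\sup_{5Q}|\pi_Gu-p_Q|\lesssim\ell(Q)\mu(Q)^{-1/2}b_Q(u).\tag{6}$$

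The first two lemmas extract local information from the global inequality (4).

**Lemma 2.** *For every cube $Q$, Lipschitz function $u$ and affine function $p$,*

$$|\nabla p|^2\mu(Q)\lesssim a_Q(u)+\ell(Q)^{-2}\|u-p\|_Q^2.$$

*Proof.* Normalize so that $\ell(Q)=\mu(Q)=|\nabla p|=1$, and call the right side $\theta$. Let $\chi$ be a cutoff supported in $Q$ and equal to one on $\frac12Q$. For an integer $N$, the function $f=\chi e^{iNu}$ satisfies $a(f)\lesssim1+N^2\theta$.

Divide $Q$ into cubes $Q'$ of side $1/(4N)$. For any complex affine $p'$, the function $e^{iNp}-p'$ has a second difference of modulus $\gtrsim1$ inside $Q'$, in the direction $\nabla p$. Its supremum over $Q'$ is therefore $\gtrsim1$, and its gradient is $\lesssim N$ times that supremum. By (5), $\|e^{iNp}-p'\|_{Q'}^2\gtrsim\mu(Q')$.

Since $|f-e^{iNp}|\le N|u-p|$ on $\frac12Q$, inequality (4) for $f$ gives

$$1\lesssim\mu(\tfrac12Q)\lesssim N^2\theta+N^{-2}(1+N^2\theta).$$

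Fixing $N$ large, we obtain $\theta\gtrsim1$. ∎

Applied to $5Q$ and $p_Q$, the lemma yields

$$o_Q(u)^2\lesssim a_{5Q}(u)+b_Q(u)^2.\tag{7}$$

The cubes $5Q$, $Q\in\mathcal D_j$, form $5^n$ grids. Hence (4) and (7) give, for $u\in\mathrm{Lip}_c$, $j\in Z$ and $r>0$,

$$\sum_{Q\in\mathcal D_j}o_Q(u)^2\lesssim a(u),\qquad\|\Delta_ru\|^2\lesssim a(u).\tag{8}$$

The second inequality follows from the first, because $\|\Delta_ru\|_Q\lesssim o_Q(u)$ when $\ell(Q)/2<r\le\ell(Q)$. Conversely, $o_Q(u)\lesssim\|\Delta_ru\|_Q$ when $r=5\sqrt n\,\ell(Q)$.

**Lemma 3.** *For each $\varepsilon>0$ there are an integer $m_0$ and a constant $C_\varepsilon$, depending only on $\varepsilon,n,C_1,C_2$, such that for $R\in\mathcal D_j$ and Lipschitz $u$,*

$$\sum_{Q\in\mathcal D_{j+m_0},\,Q\subset R}o_Q(u)^2\le C_\varepsilon a_{5R}(u)+\varepsilon b_R(u)^2.$$

*Proof.* By (7) it suffices to prove this with $o_R$ in place of $b_R$. Normalize so that $\ell(R)=\mu(R)=1$ and, after subtracting a constant, $o_R(u)=\|u\|_{5R}=1$. Put $\eta=a_{5R}(u)$. The left side is $\lesssim\|\Delta_ru\|_R^2$ with $r=5\sqrt n\,2^{-m_0}$.

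Applying (8) to a Lipschitz function $f$ times a cutoff, we get

$$\|\Delta_sf\|_{tR}^2\lesssim a_{(t+2)R}(f)+\|f\|_{(t+2)R}^2,\qquad t=1,3,\quad s\le\tfrac12.\tag{9}$$

In particular $\|\Delta_ru\|_R^2\lesssim1+\eta$. It is thus enough, given $N\ge2$, to find $\eta_0\le1$ such that $\|\Delta_ru\|_R^2\lesssim1/N$ whenever $\eta\le\eta_0$ and $r$ is small.

Fix a smooth $\zeta\ge0$ that is supported in the unit ball and equals one on the ball of radius $1/2$. For $s\le1/2$ let $U_s(x)$ be the mean of $u$ with respect to $\zeta((x-y)/s)\,d\mu(y)$. On $3R$ we have $|\nabla U_s|+|D^2U_s|\le C(s)$ and

$$\frac{|u-U_s|(x)}s+|\nabla U_s(x)|\lesssim\frac1{s\mu(B(x,s))}\int_{B(x,s)}|u(y)-u(x)|\,d\mu(y)\le\Delta_su(x).$$

By (9), $\|\nabla U_s\|_{3R}\lesssim1$ and $\|u-U_s\|_{3R}\lesssim s$.

Every real $t$ satisfies $|t|\lesssim\sqrt s\,|e^{it/\sqrt s}-1|+t^2/\sqrt s$. With $t=u(y)-u(x)$ this gives

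$$|\nabla U_s|\lesssim\sqrt s\,\Delta_s(e^{iu/\sqrt s})+\sqrt s\,(\Delta_su)^2.$$

Using (9) for both terms, we obtain

$$\int_{3R}|\nabla U_s|\,d\mu\lesssim\sqrt\eta+\sqrt s.\tag{10}$$

Choose $1/N=s_1>\dots>s_N$ so that $C(s_i)\sqrt{s_{i'}}\le1/N$ for $i<i'$. Then choose $\eta_0\le1/N$ so that $C(s_i)\sqrt{\eta_0}\le1/N$ for all $i$. By (10), the inner products of distinct gradients $\nabla U_{s_i}$ on $3R$ are $O(1/N)$. The average $v=N^{-1}\sum_iU_{s_i}$ therefore satisfies

$$\|\nabla v\|_{3R}^2\lesssim1/N,\qquad\|u-v\|_{3R}\lesssim1/N.$$

Now (9) gives $\|\Delta_r(u-v)\|_R^2\lesssim1/N$. Finally, $\Delta_rv\le|\nabla v|+r\max_iC(s_i)$ on $R$, so $\|\Delta_rv\|_R^2\lesssim1/N$ for small $r$. ∎

We next compare $\mu$ with Lebesgue measure. The tool is a convex function, estimated by the Alexandrov–Bakelman–Pucci argument; cf. [4].

**Lemma 4.** *Let $S\subset R^n$ be bounded and open. There is a function $\psi\in C^{1,1}(R^n)$ such that $0\le D^2\psi\le I$ a.e., $\operatorname{tr}D^2\psi\ge1$ a.e. in $S$, and $|\nabla\psi|\le C(n)|\bar S|^{1/(2n)}$ on $B(0,n)$.*

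*Proof.* Let $\psi_0=\frac12(|x|-n)_+^2$. Consider the convex functions $f\le\psi_0$ on $R^n$ for which $f-|x|^2/(2n)$ is subharmonic in $S$. One of them is $\psi_1=|x|^2/4-n^2/2$. Their supremum $\psi$ is convex, hence continuous, and belongs to the same class.

Suppose that a quadratic $f$ with Hessian $H>0$ touches $\psi$ locally from below at $x$. If $\psi(x)=\psi_0(x)$, then $H\le I$, because $\psi_0-|x|^2/2$ is concave. If $\psi(x)<\psi_0(x)$, then $\operatorname{tr}H\le1$ and $x\in\bar S$. Otherwise we could replace $\psi$ in a small ball $B(x,r)$ by $\max\{\psi,\,f+\epsilon(r^2-2|\cdot-x|^2)\}$ and obtain a larger member of the class. In both cases $H\le I$.

The Legendre transform $\psi^*$ is finite, since $\psi\ge\psi_1$. If a quadratic with Hessian $H'>0$ touches $\psi^*$ locally from above, its Legendre transform touches $\psi$ locally from below. Hence $H'\ge I$. The case $H'\ge0$ reduces to this one by adding $\epsilon I$. A continuous function is convex if all quadratics touching it from above are convex [1]. Thus $\psi^*-|\cdot|^2/2$ is convex, and $\nabla\psi$ is 1-Lipschitz. This proves the first two assertions.

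By the touching property, $\det D^2\psi=0$ a.e. on $\{\psi<\psi_0\}\setminus\bar S$. The area formula then gives $|\nabla\psi(\{\psi<\psi_0\})|\le|\bar S|$.

Let $-m=\min\psi$. Since $\psi_1\le\psi\le\psi_0$, we have $0\le m\le n^2/2$, and the minimum is attained in $B(0,2n)$. For $|\xi|<m/(4n)$,

$$\min(\psi-\xi\cdot x)\le-m+2n|\xi|<-n|\xi|-\tfrac12|\xi|^2=\min(\psi_0-\xi\cdot x).$$

So $\xi\in\nabla\psi(\{\psi<\psi_0\})$, and therefore $m\le C(n)|\bar S|^{1/n}$. On $B(0,n)$ we have $\psi\le0$, whence $|\nabla\psi|^2\le2(\psi+m)\le2m$. ∎

The next proof uses cell energies of the kind familiar from homogenization [10]. A qualitative absolute continuity theorem in a related setting is given in [11].

**Lemma 5.** *There is $\sigma>0$, depending only on $n,C_1,C_2$, such that for every cube $Q$ and measurable $G\subset Q$,*

$$\frac{\mu(G)}{\mu(Q)}\lesssim\Big(\frac{|G|}{|Q|}\Big)^\sigma,\qquad\frac{|G|}{|Q|}\lesssim\Big(\frac{\mu(G)}{\mu(Q)}\Big)^\sigma.$$

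*Proof.* By the theorem of Coifman and Fefferman [8], it suffices to find $\delta'>0$ such that $|G|\le\delta'|Q|$ implies $\mu(G)\le\frac34\mu(Q)$. For Lipschitz maps $W:R^n\to R^n$ vanishing outside $Q$, put

$$J_Q(W)=\|I+DW\|_Q^2+\ell(Q)^{-2}\|W\|_Q^2,\qquad d(Q)=n\mu(Q)-\inf_WJ_Q(W).$$

Matrices carry the Frobenius norm, so $0\le d(Q)\le n\mu(Q)$.

For fixed $W$, let $\Gamma$ be the symmetric matrix of the quadratic form

$$\xi\mapsto\|\xi+\nabla(\xi\cdot W)\|_Q^2+\ell(Q)^{-2}\|\xi\cdot W\|_Q^2.$$

Then $\operatorname{tr}\Gamma=J_Q(W)$, and Lemma 2 gives $\Gamma\ge\gamma\mu(Q)I$ with $\gamma\gtrsim1$. If $0\le H\le I$ and $\operatorname{tr}H\ge1$, then $(I-H)^2\le I-H$. Consequently

$$\|(I-H)(I+DW)\|_Q^2+\ell(Q)^{-2}\|(I-H)W\|_Q^2=\operatorname{tr}\big((I-H)^2\Gamma\big)\le J_Q(W)-\gamma\mu(Q).\tag{11}$$

We claim that there is $\delta\in(0,1)$ such that disjoint subcubes $Q_i\subset Q$ with $\sum|Q_i|\le\delta|Q|$ always satisfy

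$$d(Q)\ge\sum_i\big(d(Q_i)+\gamma\mu(Q_i)\big)-\tfrac\gamma2\mu(Q).\tag{12}$$

We may assume that the family is finite and that $Q$ is the unit cube centered at the origin. Let $t>0$ be small, and let $\delta$ be much smaller, depending on $t$. With $\ell_i=\ell(Q_i)$, define

$$\rho(x)=\max\Big\{\min_i\ell_i,\ \max_i\big(\ell_i/t-t\operatorname{dist}(x,Q_i)\big)\Big\}.$$

This function is $t$-Lipschitz, $0<\rho\le1$, and $\rho\ge\ell_i/t$ on $Q_i$. For $x\in\bigcup Q_i$, the ball $B(x,\rho(x))$ lies in the union $S$ of the open cubes $5t^{-2}Q_i$. Also $|\bar S|\le(5t^{-2})^n\delta$.

Take $\psi$ from Lemma 4. Let $X(x)$ and $H(x)$ be the Lebesgue means of $\nabla\psi$ and $D^2\psi$ over $B(x,\rho(x))$. On $Q$ we have

$$|X|\le t^2,\qquad0\le H\le I,\qquad DX=H+O(t).$$

Let $H_i$ be the value of $H$ at the center of $Q_i$. Then $\operatorname{tr}H_i\ge1$. Moreover $H=H_i+O(t)$ on $Q_i$, because the centers and radii of the balls vary there by $O(t\rho)$.

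Let $\chi=\min\{1,\operatorname{dist}(\cdot,R^n\setminus Q)/t\}$, and let a prime indicate restriction to those $i$ with $\chi=1$ on $Q_i$. Choose $W_i$ with $J_{Q_i}(W_i)\le n\mu(Q_i)-d(Q_i)+t\mu(Q_i)$, and set

$$W=-\chi X+{\sum_i}'(I-H_i)W_i.$$

Outside the selected cubes, $I+DW=I-\chi H+O(t)$ and $|W|\le t^2$, while $|I-\chi H|^2\le n$. On a selected cube,

$$I+DW=(I-H_i)(I+DW_i)+O(t),\qquad W=(I-H_i)W_i+O(t).$$

Since $\ell_i\le1$, inequality (11) gives

$$d(Q)\ge{\sum_i}'\big(d(Q_i)+\gamma\mu(Q_i)\big)-Ct\mu(Q).$$

The omitted cubes lie within $2t$ of $\partial Q$, so their total measure is $o(1)\mu(Q)$ as $t\to0$. This proves (12).

Now let generation zero consist of a given cube $Q_0$. The children of a cube $Q$ are the maximal cubes $Q'$, obtained from $Q$ by repeated bisection, with $\mu(Q')/|Q'|>\delta^{-1}\mu(Q)/|Q|$. Their total volume is at most $\delta|Q|$.

Let $m_j$ and $d_j$ be the sums of $\mu(Q)$ and $d(Q)$ over generation $j$. By (12), $d_j\ge d_{j+1}+\gamma m_{j+1}-\frac\gamma2m_j$. Since $m_j$ decreases, summation gives $nm_0\ge\frac\gamma2(Nm_N-m_0)$. Thus $m_N\le m_0/2$ for some $N\lesssim1$. Outside generation $N$ we have $w\le(2^n/\delta)^N\mu(Q_0)/|Q_0|$ a.e. in $Q_0$. We may therefore take $\delta'=\frac14(2^{-n}\delta)^N$. ∎

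The next two lemmas use Lipschitz truncations. Let $0\ne u\in\mathrm{Lip}_c$ and $g=u^\sharp$. The function $g$ is positive, bounded and lower semicontinuous. At infinity it is $O(|x|^{-1}\mu(B(0,|x|))^{-1})$, so $g\in L^2(\mu)$ and the sets $\{g>t\}$ are bounded. The usual telescoping of means [17] gives

$$|u(x)-u(y)|\lesssim|x-y|\,(g(x)+g(y)).$$

Let $F_m=\{g\le2^m\}$, $m\in Z$. Let $u_m\in\mathrm{Lip}_c$ be an extension of $u|_{F_m}$ with Lipschitz constant $\lesssim2^m$, and put $u_\infty=u$.

For $m'<m\le\infty$, the increment of $u_m-u_{m'}$ between $x$ and $y$ vanishes if both points lie in $F_{m'}$. Otherwise it is $\lesssim|x-y|\min\{2^m,\max(g(x),g(y))\}$. Averaging over $x$ and $y$, we get

$$(u_m-u_{m'})^\sharp\lesssim M\big(\min\{g,2^m\}\,1_{\{g>2^{m'}\}}\big).\tag{13}$$

**Lemma 6.** *For $u\in\mathrm{Lip}_c$, $\ \sum_{Q\in\mathcal D}b_Q(u)^2\lesssim\|u^\sharp\|^2$.*

*Proof.* First let $f$ be 1-Lipschitz. Let $q_Q$ be its best affine approximation in $L^2(5Q,dx)$, and put

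$$\beta_Q^2=\ell(Q)^{-2}|Q|^{-1}\int_{5Q}|f-q_Q|^2dx.$$

Dorronsoro's theorem [12] states that $\sum_{Q\subset R}\beta_Q^2|Q|\lesssim|R|$ for $R\in\mathcal D$. By the John–Nirenberg lemma, $\sum_{Q\subset R}\beta_Q^21_Q$ exceeds $t$ only on a set of volume at most $Ce^{-ct}|R|$. Lemma 5 then gives $\sum_{Q\subset R}\beta_Q^2\mu(Q)\lesssim\mu(R)$.

Let $Q\in\mathcal D_j$ and $x\in5Q$, and let $Q_i(x)\in\mathcal D_i$ contain $x$. Telescoping the affine functions $q_{Q_i(x)}$ gives

$$|f-q_Q|(x)\lesssim2^{-j}\beta_Q+\sum_{i\ge j}2^{-i}\beta_{Q_i(x)}.$$

By the Cauchy–Schwarz inequality,

$$b_Q(f)^2\lesssim\sum_{Q'\subset5Q,\ \ell(Q')\le\ell(Q)}\frac{\ell(Q')}{\ell(Q)}\beta_{Q'}^2\mu(Q').$$

Summing over $Q\subset R$, we conclude that

$$\sum_{Q\subset R}b_Q(f)^2\lesssim\mu(R).\tag{14}$$

Return to $u$, and let $m(Q)$ be the least $m$ for which $Q$ meets $F_m$. The cubes with $m(Q)=m$ lie in $\{g>2^{m-1}\}$. Applying (14) to the maximal ones gives

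$$\sum_Qb_Q(u_{m(Q)})^2\lesssim\sum_m4^m\mu\{g>2^{m-1}\}\lesssim\|g\|^2.$$

For the remainder, let $r_m=\operatorname{dist}(\cdot,F_m)$. Then $|u_{m+1}-u_m|\lesssim2^mr_m$. Also $r_m\lesssim\ell(Q)$ on $5Q$ when $m\ge m(Q)$. Minkowski's inequality gives, at each $x$,

$$\Big(\sum_{Q:\,x\in5Q}\frac{|u-u_{m(Q)}|^2(x)}{\ell(Q)^2}\Big)^{1/2}\lesssim\sum_{2^m<g(x)}2^m\Big(\sum_{j:\,2^jr_m(x)\lesssim1}4^jr_m(x)^2\Big)^{1/2}\lesssim g(x).$$

After squaring and integrating, we have $\sum_Qb_Q(u-u_{m(Q)})^2\lesssim\|g\|^2$. ∎

The averaging of truncations in the next proof is an idea of Keith and Zhong [20]; see also [21]. These authors assume a local Poincaré inequality, which can fail here. Lemmas 3 and 6 take its place.

**Lemma 7.** *For $u\in\mathrm{Lip}_c$, $\ \|u^\sharp\|^2\lesssim a(u)$.*

*Proof.* Fix $\varepsilon>0$ and let $v\in\mathrm{Lip}_c$. We have $v^\sharp(x)^2\lesssim\sup o_Q(v)^2/\mu(Q)$, where $Q$ runs over the dyadic cubes containing $x$.

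Let $R$ be the $m_0$-th ancestor of $Q$, with $m_0$ from Lemma 3. Call $Q$ exceptional if $C_\varepsilon a_{5R}(v)<\varepsilon b_R(v)^2$. By Lemmas 3 and 6, the sum of $o_Q(v)^2$ over exceptional cubes is $\lesssim\varepsilon\|v^\sharp\|^2$. For any other cube,

$$o_Q(v)^2/\mu(Q)\le C'_\varepsilon M(A\nabla v\cdot\nabla v/w)\quad\text{on }Q.$$

Hence $(v^\sharp)^2$ is bounded by a multiple of this maximal function plus a function of integral $\lesssim\varepsilon\|v^\sharp\|^2$. By the weak type inequality, any set $\mathcal I$ of $N$ integers satisfies

$$\sum_{m\in\mathcal I}4^m\mu\{v^\sharp>2^m/3\}\lesssim C'_\varepsilon Na(v)+\varepsilon\|v^\sharp\|^2.\tag{15}$$

For $\nu\in Z$ put

$$\mathcal I_\nu=\{\nu N,\dots,\nu N+N-1\},\qquad W_\nu=\frac1N\sum_{m\in\mathcal I_\nu}u_m,\qquad v_\nu=W_{\nu+2}-W_{\nu-2}.$$

Let $m\in\mathcal I_\nu$ and write $u=v_\nu+W_{\nu-2}+(u-W_{\nu+2})$. For large $N$ we have $W_{\nu-2}^\sharp\le C2^{m-N}\le2^m/3$. By (13), $(u-W_{\nu+2})^\sharp\lesssim M(g1_{\{g>2^{m+N}\}})$. Therefore

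$$\mu\{g>2^m\}\le\mu\{v_\nu^\sharp>2^m/3\}+C2^{-m}\int_{\{g>2^{m+N}\}}g\,d\mu.$$

Multiply by $4^m$, sum over all $m$, and use (15). The result is

$$\|g\|^2\lesssim C'_\varepsilon N\sum_\nu a(v_\nu)+\varepsilon\sum_\nu\|v_\nu^\sharp\|^2+2^{-N}\|g\|^2.\tag{16}$$

By (13), $v_\nu^\sharp\lesssim Mf_\nu$, where $f_\nu=\min\{g,2^{(\nu+3)N}\}1_{\{g>2^{(\nu-2)N}\}}$. Since $\sum_\nu f_\nu^2\lesssim g^2$ uniformly in $N$, the second sum in (16) is $\lesssim\|g\|^2$.

Next, $\nabla u_m=\nabla u$ a.e. on $F_m$. Thus $\nabla W_\nu=t_\nu\nabla u+\rho_\nu$, where $t_\nu(x)\in[0,1]$ is nondecreasing in $\nu$ and

$$\sum_\nu|\rho_\nu|\lesssim\frac1N\sum_{2^m<g}2^m\lesssim\frac gN.$$

It follows that $\sum_\nu a(v_\nu)\lesssim a(u)+N^{-2}\|g\|^2$. Substituting in (16), we find

$$\|g\|^2\lesssim C'_\varepsilon Na(u)+\big(C'_\varepsilon/N+\varepsilon+2^{-N}\big)\|g\|^2.$$

Choose first $\varepsilon$ and then $N$. Since $\|g\|$ is finite, the last term can be absorbed. ∎

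The last lemma is a known type of weighted Littlewood–Paley estimate; cf. Wilson [24]. We include a proof.

**Lemma 8.** *For finitely many $Q\in\mathcal D$, let $f_Q$ be a vector field supported in $2Q$, with $\int f_Q\,dx=0$ and Lipschitz constant at most $\lambda_Q/\ell(Q)$. Then $\|\sum f_Q\|^2\lesssim\sum\lambda_Q^2\mu(Q)$.*

*Proof.* We may assume that all $\lambda_Q>0$. For $\ell(Q')\le\ell(Q)$, the vanishing mean gives

$$\Big|\int f_Q\cdot f_{Q'}\,dx\Big|\lesssim\lambda_Q\lambda_{Q'}|Q'|\,\ell(Q')/\ell(Q).$$

By Schur's test, the lemma holds for Lebesgue measure, and for every subfamily.

Let $s^2=\sum\lambda_Q^21_Q$ and $\mu_m=\mu\{s>2^{m-1}\}$. Assign $Q$ to the class $\mathcal C_m$ if $m$ is the least integer with $|Q\cap\{s>2^m\}|\le|Q|/2$. Put $f^m=\sum_{Q\in\mathcal C_m}f_Q$. For $Q\in\mathcal C_m$ we have $\lambda_Q\le2^m$, and for any cube $R$,

$$\sum_{Q\in\mathcal C_m,\,Q\subset R}\lambda_Q^2|Q|\le2\int_{R\cap\{s\le2^m\}}s^2dx\le2\cdot4^m|R|.$$

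Hence $\|f^m\|_{BMO}\lesssim2^m$. Indeed, on a cube $R$, the terms with $\ell(Q)>\ell(R)$ have total oscillation $\lesssim2^m$ by the Lipschitz bound. The other terms that meet $R$ have $Q\subset5R$ and are controlled by the unweighted estimate.

The field $f^m$ vanishes outside $U_m=\bigcup_{Q\in\mathcal C_m}2Q$. Each $Q\in\mathcal C_m$ has more than half of its volume in $\{s>2^{m-1}\}$. Lemma 5, applied to the maximal such cubes, gives $\mu(U_m)\lesssim\mu_m$.

Cover $U_m$, up to a null set, by the maximal dyadic cubes $R$ with $|R\cap U_m|>2^{-n-1}|R|$. On each of them $f^m$ vanishes on at least half of the volume. The John–Nirenberg inequality and Lemma 5 give

$$\int_R|f^m|^4d\mu\lesssim16^m\mu(R)\lesssim16^m\mu(R\cap U_m).$$

So $\|f^m\|_{L^4(\mu)}\lesssim2^m\mu_m^{1/4}$ and, by Hölder's inequality, $\|f^m\|_{L^{4/3}(\mu)}\lesssim2^m\mu_m^{3/4}$. With $t_m=4^m\mu_m$ and $m\le m'$,

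$$\int|f^m||f^{m'}|\,d\mu\lesssim2^{(m-m')/2}\,t_m^{1/4}t_{m'}^{3/4}.$$

Summation gives $\|\sum f_Q\|^2\lesssim\sum_mt_m\lesssim\|s\|^2$. ∎

Let $\{\chi_Q\}_{Q\in\mathcal D_j}$ be a smooth partition of unity with $\operatorname{supp}\chi_Q\subset2Q$ and $|D^m\chi_Q|\lesssim2^{jm}$ for $m\le2$. Define

$$S_ju=\sum_{Q\in\mathcal D_j}\chi_Q\,\pi_Qu.$$

By (6), for $Q\in\mathcal D_j$, $i\in\{j,j+1\}$ and $m\le2$,

$$|D^m(S_iu-p_Q)|\lesssim\ell(Q)^{1-m}\mu(Q)^{-1/2}b_Q(u)\quad\text{on }3Q.\tag{17}$$

**Theorem 2.** *Under Assumption 2, every $u\in\mathrm{Lip}_c$ satisfies*

$$a(u)\simeq\|\nabla u\|^2\simeq\sum_{j\in Z}e_j(u)^2\simeq\|u^\sharp\|^2.$$

*Moreover, for $-\infty\le j<j'<\infty$ and with $S_{-\infty}=0$,*

$$\|\nabla(S_{j'}u-S_ju)\|^2\lesssim\sum_{j\le i<j'}e_i(u)^2.\tag{18}$$

*Proof.* For $Q\in\mathcal D_i$ put $f_Q=\nabla\big(\chi_Q(S_{i+1}u-S_iu)\big)$. By (17), Lemma 8 applies with $\lambda_Q=C\mu(Q)^{-1/2}b_Q(u)$. This gives (18) for finite $j$. The case $j=-\infty$ follows, since $\|\nabla S_ju\|\lesssim2^j\|u\|$.

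As $j'\to\infty$, $S_{j'}u\to u$ uniformly, with bounded gradients and supports. The gradients then converge weak* in $L^\infty$, and hence weakly in $L^2(\mu)$. Thus (18), Lemma 6 and Lemma 7 give

$$a(u)\le\|\nabla u\|^2\lesssim\sum_je_j(u)^2\lesssim\|u^\sharp\|^2\lesssim a(u).\qquad∎$$

**4. The main optimality result and a multiplicative variant.** We can now state the main theorem.

**Theorem 3.** *Let $A$ be a locally integrable symmetric matrix field on $R^n$, $n\ge2$, positive definite almost everywhere. The following statements are equivalent.*

(a) *Assumption 2 holds.*

(b) *For each choice of $q,c_0,C_0,N_c$ there are $c,C>0$ such that*

$$c\,a(u,u)\le a(Pu,u)\le C\,a(u,u),\qquad u\in V^h,$$

*for all domains, triangulations, refinement regions and subdomains satisfying Assumption 1 with these constants.*

(c) *There is $K_0$ such that $\kappa(P)\le K_0$ for MDS on the model hierarchy of every cube, with any number of levels.*

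*In* (b), *$c$ and $C$ depend only on $n,C_1,C_2,q,c_0,C_0,N_c$. Conversely,* (c) *gives* (a) *with $C_1,C_2$ depending only on $n$ and $K_0$. It also implies $A\ge c(n,K_0)(\operatorname{tr}A)I$ almost everywhere.*

Before the proof, we compare this with the earlier results. A uniformly elliptic coefficient, extended by the identity, satisfies Assumption 2 by Poincaré's inequality. Hence Theorem 3 contains Theorem 1, with no condition on the shape of the $\Omega_l$ and no upper bound on $h_{l-1}/h_l$. In the same way, Assumption 2 holds when $A$ is comparable to $wI$ and $w$ is a doubling weight with a weighted $L^2$ Poincaré inequality on cubes. This includes the $A_2$ weights [15], and so the weight classes of [5] and [16]. The class is strictly larger, as the following example shows.

**Example.** Let $A=|x_1|^\alpha I$ with $\alpha>-1$, so that $\mu$ is doubling. Then (a)–(c) hold exactly when $\alpha\ne1$. For $\alpha<1$ the weight is in $A_2$.

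For $\alpha>1$ the local Poincaré inequality fails, as approximations of $\operatorname{sign}x_1$ show. Nevertheless (4) holds. On the cubes within distance $r$ of $\{x_1=0\}$, approximate $u$ by zero and use Hardy's inequality

$$\int u^2|x_1|^{\alpha-2}dx\le4(\alpha-1)^{-2}\int|\partial_1u|^2|x_1|^\alpha dx.$$

On each of the other cubes, the weight is comparable to a constant.

For $\alpha=1$, let $f$ be odd, equal to one on $[r/8,r/2]$, zero on $[0,r^2]\cup[1,\infty)$, and linear in $\log t$ on the two remaining intervals. With a fixed cutoff $\chi$, the function $u=f(x_1)\chi(x_2,\dots,x_n)$ has $a(u)\lesssim1/|\log r|$. For a grid with cubes centered on $\{x_1=0\}$, the left side of (4) is $\gtrsim r^2$. So (4) fails as $r\to0$.

We now assume (a) and Assumption 1, and let hidden constants depend also on $q,c_0,C_0,N_c$. Define integers $j_l$ by

$$(C_0+3)h_l\le2^{-j_l}<2(C_0+3)h_l,\qquad j_0=-\infty.$$

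They are nondecreasing, and each value is taken a bounded number of times.

The following operators are modelled on those of [7]. For each vertex $z$ of $\Upsilon^l$ choose a cube $G_z$ of side $c_0h_l$ as follows.

- If $z\in\partial\Omega$, take $G_z\subset B(z,h_l)\setminus\Omega$.
- If $z\in\Omega\setminus\Omega_{l+1}$, some element containing $z$ is disjoint from $\Omega_{l+1}$. Take $G_z$ in that element.
- If $z\in\Omega_{l+1}$, take $G_z$ in any element containing $z$.

For $u\in V^h$, let $R_lu$ be the level $l$ finite element function with nodal values $(\pi_{G_z}u)(z)$. These values vanish on $\partial\Omega$.

**Lemma 9.** *For $u\in V^h$, we have $R_lu=u$ outside $\Omega_{l+1}$. For $Q\in\mathcal D_{j_l}$,*

$$\ell(Q)^{-1}|R_lu-p_Q|+|\nabla(R_lu-p_Q)|\lesssim\mu(Q)^{-1/2}b_Q(u)\quad\text{a.e. on }3Q.\tag{19}$$

*Proof.* Write $u=\sum_mv^m$ with $v^m\in V^m$, and put $s=v^1+\dots+v^l$. Then $u=s$ outside $\Omega_{l+1}$. At a vertex $z\notin\Omega_{l+1}$, the choice of $G_z$ gives $R_lu(z)=s(z)$. So $R_lu-s$ is a combination of the $\phi_z^l$ with $z\in\Omega_{l+1}$, all of which vanish outside $\Omega_{l+1}$.

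If an element of $\Upsilon^l$ meets $3Q$, then the cubes $G_z$ of its vertices lie in $5Q$. By (6), the nodal values of $R_lu-p_Q$ on it are $\lesssim\ell(Q)\mu(Q)^{-1/2}b_Q(u)$. This proves (19) on $3Q\cap\Omega$.

If $3Q\not\subset\Omega$, then $5Q$ contains a cube $G$ of comparable size outside $\Omega$. Since $\pi_Gu=0$, inequality (6) bounds $p_Q$ itself. This proves (19) on $3Q\setminus\Omega$, where $R_lu=0$. ∎

*Proof of Theorem 3.* We first show that (a) implies the lower bound in (b). Put $u^1=R_1u$ and $u^l=R_lu-R_{l-1}u$ for $l\ge2$. By Lemma 9, $u^l\in V^l$ and $\sum_lu^l=R_ku=u$. From (17) and (19),

$$h_l^{-1}\|u-R_lu\|+\|\nabla(R_lu-S_{j_l}u)\|\lesssim e_{j_l}(u).$$

Together with (18), this gives

$$\|\nabla u^l\|^2+h_{l-1}^{-2}\|u^l\|^2\lesssim\sum_{j_{l-1}\le j\le j_l}e_j(u)^2,\tag{20}$$

where the second term on the left is omitted for $l=1$.

Set $u_1^1=u^1$, and for $l\ge2$ set

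$$u_i^l=\sum_{z\in\mathcal N_l}\theta_i^l(z)u^l(z)\phi_z^l\in V_i^l.$$

Let $K\in\Upsilon^l$ have a vertex $z_0\in\mathcal N_l$; on the other elements these functions vanish. The nodal values of $u_i^l-\theta_i^l(z_0)u^l$ on $K$ are at most $C_0(h_l/h_{l-1})\max_K|u^l|$ in modulus. By (5),

$$\|\nabla u_i^l\|_K\lesssim\|\nabla u^l\|_K+h_{l-1}^{-1}\|u^l\|_K.$$

Each $j$ belongs to a bounded number of the intervals $[j_{l-1},j_l]$. The bounded overlap, (20) and Theorem 2 therefore give

$$\sum_{l,i}\|\nabla u_i^l\|^2\lesssim\sum_je_j(u)^2\lesssim a(u).\tag{21}$$

The lower bound follows from Lemma 1.

For the upper bound, take arbitrary $v_i^l\in V_i^l$, and put $v^l=\sum_iv_i^l$ and $t_l^2=\sum_ia(v_i^l)$. By Lemma 1 we must show that $a(\sum_lv^l)\lesssim\sum_lt_l^2$. We estimate $e_j(v^l)$ in three ranges of $j$.

First, Theorem 2 and the bounded overlap give

$$\sum_je_j(v^l)^2\simeq\|\nabla v^l\|^2\lesssim t_l^2.\tag{22}$$

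Second, let $l\ge2$. Each $v_i^l$ is supported in $3Q$ for some $Q\in\mathcal D_{j_{l-1}}$. It vanishes on $5Q\setminus3Q$, so $\|v_i^l\|\lesssim\ell(Q)o_Q(v_i^l)$. By (8), $\|v_i^l\|^2\lesssim h_{l-1}^2a(v_i^l)$. Hence

$$e_j(v^l)\lesssim2^j\|v^l\|\lesssim2^{j-j_{l-1}}t_l,\qquad j<j_{l-1}.\tag{23}$$

Third, let $j\ge j_l$ and $Q\in\mathcal D_j$. If $5Q$ meets no element boundary of level $l$, then $b_Q(v^l)=0$. In all cases,

$$b_Q(v^l)^2\lesssim\mu(Q)\sum_{K\in\Upsilon^l:\ \partial K\cap5Q\ne\emptyset}\big|\nabla v^l|_K\big|^2.$$

For fixed $K$, the cubes $Q$ concerned have total volume $\lesssim2^{-j}h_l^{n-1}$, and they lie in a cube of side $\lesssim h_l$ around $K$. By Lemma 5 their total measure is $\lesssim2^{-\sigma(j-j_l)}\mu(K)$. Thus

$$e_j(v^l)\lesssim2^{-\sigma(j-j_l)/2}t_l,\qquad j\ge j_l.\tag{24}$$

Now $e_j(\sum_lv^l)\le\sum_le_j(v^l)$. For each $j$, at most one $l$ satisfies $j_{l-1}\le j<j_l$, and these terms are summed by (22). The other terms are summed by (23), (24) and Schur's test. We obtain $\sum_je_j(\sum_lv^l)^2\lesssim\sum_lt_l^2$, and Theorem 2 completes the proof of (b).

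Statement (c) is a special case of (b). It remains to show that (c) implies (a). Hidden constants now depend only on $n$ and $K_0$.

Clearly $\lambda_{\max}(P)\ge1$. Also $\lambda_{\min}(P)\le n+1$. For $k=1$ this is trivial. For $k\ge2$, take $u\ne0$ that is $a$-orthogonal to $V^{k-1}$, and note that each element lies in at most $n+1$ supports of level $k$. Hence $1/K_0\le\lambda_{\min}(P)\le\lambda_{\max}(P)\le(n+1)K_0$. The space $V^1$ is one-dimensional, so Lemma 1 becomes

$$a(u)\simeq\min\Big\{\sum_{l,z}c_{l,z}^2\,a(\phi_z^l):\ u=\sum_{l,z}c_{l,z}\phi_z^l\Big\},\qquad u\in V^k.\tag{25}$$

We will also use that a Lipschitz function with compact support in $\Omega$ can be approximated from $\bigcup_kV^k$, uniformly and with gradients converging in $L^2(\mu)$. This follows by mollification and interpolation.

*Isotropy.* Let $x_0$ be a Lebesgue point of $A$ at which $A_0=A(x_0)$ is positive definite. Fix $k$ and shrink the cube to $x_0$. The rescaled stiffness matrices converge to those of $A_0$. So (25) holds on $(-1,1)^n$ for the constant coefficient $A_0$, for every $k$.

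For each $\nu$, the gradient of $\phi_z^l$ equals $\pm\delta_l^{-1}$ times the $\nu$-th unit vector on some element. Hence $\int A_0\nabla\phi_z^l\cdot\nabla\phi_z^l\,dx\gtrsim\delta_l^{n-2}\operatorname{tr}A_0$. Comparing (25) with the upper bound already proved for $A=I$, we get

$$\operatorname{tr}A_0\int|\nabla u|^2dx\lesssim\int A_0\nabla u\cdot\nabla u\,dx.$$

By density we may take $u=N^{-1}\chi\sin(N\xi\cdot x)$, with a fixed cutoff $\chi$. Letting $N\to\infty$ gives $A_0\gtrsim(\operatorname{tr}A_0)I$. Thus $A\gtrsim wI$ a.e., and consequently

$$a(\phi_z^l)\simeq\delta_l^{-2}\mu(\operatorname{supp}\phi_z^l).\tag{26}$$

*Doubling.* Scale a given cube to $\Omega=(-1,1)^n$, and let $d=\operatorname{dist}(\cdot,\partial\Omega)$. In $\Omega$ we have $\min\{d,\delta_l\}=\delta_l\sum_z\phi_z^l$. The sum of these functions over $l\le k$ has a gradient of length $k$ on $\Omega\cap\{d<\delta_k\}$. By isotropy, (25) and (26),

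$$k^2\mu(\Omega\cap\{d<\delta_k\})\lesssim k\,\mu(\Omega).$$

For a fixed large $k$, this gives $\mu(\Omega)\le2\mu((1-\delta_k)\Omega)$ for every cube. Iteration proves Assumption 2(1).

*Approximation.* By (25) and (26), each $u\in V^k$ has a decomposition $u=\sum u^l$, $u^l\in V^l$, with $\sum_l\delta_l^{-2}\|u^l\|^2\lesssim a(u)$. Hence $\|\sum_{l>m}u^l\|^2\lesssim\delta_m^2a(u)$. By density,

$$\min_{v\in V^m}\|u-v\|^2\lesssim\delta_m^2a(u)\tag{27}$$

for all Lipschitz $u$ with compact support in $\Omega$. Here $\delta_m$ denotes the mesh size of the model hierarchy on the cube $\Omega$.

Given $u\in\mathrm{Lip}_c$ and a grid of side $r$, split the grid into $n^n$ classes of translates by $nrZ^n$. A Freudenthal simplex of mesh size $nr$ contains a cube of side $r$. For each class we can therefore choose a large cube $\Omega\supset\operatorname{supp}u$, with $\delta_m=nr$ for some $m$, so that every cube of the class that meets $\operatorname{supp}u$ lies in one element of $\Upsilon^m$ in the positive orthant of $\Omega$. The minimizer in (27) is affine on these cubes. Summing over the classes proves (4). ∎

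We finish with the multiplicative method. Order the pairs $(l,i)$ by increasing $l$, and arbitrarily within each level. Let $E$ be the product of the operators $I-P_i^l$, applied in this order. For MDS, this is the V-cycle with one Gauss–Seidel sweep in each refinement region.

**Theorem 4.** *Under Assumptions 1 and 2, $\|E\|_a\le\eta<1$, where $\eta$ depends only on $n,C_1,C_2,q,c_0,C_0,N_c$.*

*Proof.* The identity of Xu and Zikatanov [25] states that $\|E\|_a^2=c_*/(1+c_*)$, where

$$c_*=\sup_{a(u)=1}\ \inf_{\sum u_i^l=u}\ \sum_{l,i}a\Big(P_i^l\sum_{(l',i')>(l,i)}u_{i'}^{l'}\Big).$$

We use the decomposition in (21). The projections extend to all Lipschitz functions $f$, and

$$a(P_i^lf)\le\|\nabla f\|_{\Omega_i^l}^2,\qquad\sum_{l,i}a(P_i^lf)\lesssim a(f).\tag{28}$$

The second bound is Theorem 3(b), applied to the projection of $f$ onto $V^h$.

For $l=1$ the inner sum is $u-u_1^1$, whose energy is $\lesssim a(u)$. For $l\ge2$ it is

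$$u-R_{l-1}u-\sum_{i'\le i}u_{i'}^l.$$

The first and last terms contribute $\lesssim a(u)$ in total, by (28), (21) and the bounded overlap.

For the middle term choose $Q=Q(l,i)\in\mathcal D_{j_{l-1}}$ with $\Omega_i^l\subset3Q$. By (19), (28) and the bounded overlap,

$$\sum_{l\ge2,\,i}a\big(P_i^l(R_{l-1}u-p_Q)\big)\lesssim\sum_{l\ge2}e_{j_{l-1}}(u)^2\lesssim a(u).$$

Next, $a(P_i^lp_Q)\le|\nabla p_Q|^2\tau_{l,i}$, where $\tau_{l,i}=\sum_\nu a(P_i^lx_\nu)$. The bound for $\pi_Q$ following (5) gives $|\nabla p_Q|\lesssim\inf_Qu^\sharp$.

For $R\in\mathcal D$, apply (28) to functions that are supported in $5R$, have bounded gradient, and equal $x_\nu$ minus a constant on $3R$. This yields the Carleson condition

$$\sum_{Q(l,i)\subset R}\tau_{l,i}\lesssim\mu(R).$$

Applying it to the maximal dyadic cubes in $\{u^\sharp>t\}$, we conclude that

$$\sum_{l\ge2,\,i}a(P_i^lp_Q)\lesssim\int_0^\infty t\,\mu\{u^\sharp>t\}\,dt\lesssim\|u^\sharp\|^2\lesssim a(u).$$

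Thus $c_*\lesssim1$. ∎
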